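# Generate and Test with Scalar Tropical Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar tropical circuit (STC) computes with $\max$, $+$, and multiplication by positive constants. We show that such circuits can enforce side constraints given only by a Boolean test. Suppose that a pure dynamic program lists its $k$ best candidates and a Boolean circuit rejects the infeasible ones. Then a single STC of quasi-polynomial size returns the exact constrained optimum on every input on which this procedure succeeds. Quasi-polynomial overhead is unavoidable, and without scalar gates the overhead can be exponential. We then turn to directed spanning trees, for which Hertrich and Stargalla proved a worst-case lower bound of $2^{\Omega(n)}$. For independent exponential arc costs and failure probability $2^{-n}\le\varepsilon\le n^{-10}$, we show that the optimal size of an STC is $2^{\Theta(\sqrt{n\log(1/\varepsilon)})}$.

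## 1 Introduction

*Tropical circuits* [Juk23] model pure dynamic programs, which combine their inputs using only $\max$ and $+$. Hertrich and Stargalla [HS26] added gates that multiply by positive constants. The resulting *scalar tropical circuits* (STCs) capture bias-free monotone maxout networks. They showed that the new gates do not rescue pure dynamic programming on two classical problems: assignments and directed spanning trees still need size $2^{\Omega(n)}$.

In practice, a dynamic program often solves only a relaxation of the problem at hand. One lists its solutions in order of value until one of them passes a feasibility test [Law72, HC05]. We call this procedure *generate and test*. It appears to be out of reach for an STC, whose gates carry values rather than solutions and can neither branch nor subtract.

### 1.1 Our Contributions

We first give a general simulation and then study its effect on directed spanning trees.

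**Generate and Test.** An ordinary tropical circuit maximizes $c^\top x$ over a multiset of vectors $x$, its *candidates* (see Section 2). For a finite set $S$, write $f_S(c)=\max_{x\in S}c^\top x$.

> *Can an STC discard the candidates that fail an arbitrary efficient test?*

It can, whenever not too many candidates need to be discarded.

**Theorem 1.** *Let $\Psi$ be a tropical circuit of size $t\ge1$ with candidates in $\{0,1\}^d$, and let $k,d\ge2$. Let $S\ne\emptyset$ be the set of candidates accepted by a Boolean circuit of size $C$. There is an STC $\Phi$ of size*
$$(td)^{O(\log k\,\log d)}\cdot C^{O(\log C)},$$
*using only the scalar $1/2$, such that $f_\Phi\ge f_S$ everywhere, and $f_\Phi(c)=f_S(c)$ whenever fewer than $k$ candidates have value greater than $f_S(c)$.*

Both the scalar gates and a quasi-polynomial overhead are needed, already when the candidates are the points of the cube. Call $S\subseteq\{0,1\}^d$ *$k$-shallow* if, for every $c$, fewer than $k$ points of $\{0,1\}^d$ have value greater than $f_S(c)$.

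**Theorem 2.** *For infinitely many $d$, there are sets $S\subseteq\{0,1\}^d$ with polynomial-size Boolean circuits of each of the following kinds.*

*(a) $S$ is $2$-shallow, and tropical circuits computing $f_S$ have size $2^{\Omega(\sqrt d)}$.*

*(b) $S$ is $d^4$-shallow, and STCs computing $f_S$ have size $d^{\Omega(\log d)}$.*

**Random Directed Spanning Trees.** Let $P_{\rm DST}$ be the convex hull of the arborescences directed towards node $n$ in the complete digraph on $[n]$. Here the obvious relaxation lets each node choose one outgoing arc, and the test rejects cycles. This can take exponentially many trials, but such inputs might be atypical.

> *Does the $2^{\Omega(n)}$ lower bound for directed spanning trees persist on random inputs?*

Give the arcs independent, identically distributed exponential costs $w$. An STC $\Phi$ is *correct at $w$* if $f_\Phi(-w)=f_{P_{\rm DST}}(-w)$, that is, if it yields the exact minimum cost. It may behave arbitrarily on other inputs. The answer is no, and we determine the true exponent.

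**Theorem 3.** *For $2^{-n}\le\varepsilon\le n^{-10}$, the minimum size of an STC that is correct with probability at least $1-\varepsilon$ is*
$$2^{\Theta\left(\sqrt{n\log(1/\varepsilon)}\right)}.$$

The implied constants are absolute. At $\varepsilon=n^{-10}$, the size is $2^{\Theta(\sqrt{n\log n})}$. At $\varepsilon=2^{-n}$, the theorem strengthens the worst-case bound of [HS26], up to the constant in the exponent.

**Proof Techniques.** An STC that takes maxima and averages is a game between a maximizing player and a public coin. We let this game run the sum-check protocol [LFKN92, GKR15]. A player who insists on an infeasible candidate then loses it with probability at least $1/2$ and must settle for another one. This alone gives only an approximation. To make the result exact, we first split the candidates into classes in which the *midpoint* of any two members is no better than the feasible optimum.

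The lower bound in Theorem 3 cannot use the rectangle counting of [HS26], because the circuit's polytope need not lie in $P_{\rm DST}$. We use probabilities of normal cones instead. At each gate, these add up to at most one. Convexity and monotonicity force the cones to be much larger than the sets of inputs for which they are responsible, so there must be many gates.

**Implications on Dynamic Programs.** By Theorems 1 and 2(a), the ability to halve a value lets a pure dynamic program respect constraints that otherwise cost it exponentially many operations. In particular, scalar gates can help for 0-1 polytopes, a possibility raised in [HS26].

**Implications on Neural Networks.** An STC of size $s$ gives a monotone rank-2 maxout network with at most $s+1$ neurons. Hence our upper bounds hold for monotone and for input-convex networks. Conversely, a bias-free monotone rank-2 network of size $s$ gives an STC of size at most $2s^2+2sd$ [HS26, Lemma 3.3], so Theorem 3 holds verbatim for these networks. Unrestricted networks need only $O(n^3)$ neurons [HS26]. Their advantage therefore survives on random inputs, with a much smaller exponent.

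### 1.2 Further Related Work

Public-coin verifiers with little memory were studied by Condon [Con89] and by Fortnow and Lund [FL93]. Our Lemma 3.1 is a nonuniform form of the protocol of Goldwasser, Kalai, and Rothblum [GKR15], and we claim no novelty for it.

Side constraints have been studied for extended formulations, which can be exponentially smaller than STCs [HS26]. Angulo et al. [AADK15] remove an explicit list of vertices from a 0-1 polytope. Fiorini, Huynh, and Weltge [FHW21] obtain compact formulations for sets that have small Boolean *formulas* and meet all faces of the cube of some constant dimension. Theorem 1 allows exponentially many rejected points, general Boolean circuits, and any tropical circuit with 0-1 candidates in place of the cube. It also yields linear programs, by [HL24]. Hrubeš [Hru20] showed that monotone models can simulate general computation inside a sufficiently small perturbation of an easy object; see also [HT21].

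With subtraction, efficient optimization over integral polytopes is captured by polynomial-size circuits; see Kolman, Koreček, and Tiwary [KKT26] and the concurrent work discussed there. Random minimum arborescences are compared with random mappings in [FT22]. Average-case lower bounds for linear programs appear in [BFP16].

### 1.3 Outlook

Our lower bound for random inputs does not cover constant failure probability or input-convex networks with negative input weights. We also do not know whether ordinary tropical circuits can attain the upper bound in Theorem 3. For random assignments, we expect the size to remain $2^{\Omega(n)}$.

In Theorem 1, it is open whether the factor $\log d$ in the exponent and the superpolynomial dependence on $C$ are necessary.

## 2 Preliminaries

**Scalar Tropical Circuits.** A tropical circuit has input gates holding a variable or $0$, binary $\max$ and $+$ gates, and one output gate, which every gate can reach. An STC may also have unary gates that multiply by a positive constant. The *size* counts the $\max$ and $+$ gates.

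Each gate $g$ computes the support function of a polytope $P_g\subseteq\mathbb R^d_{\ge0}$. Inputs correspond to $\{e_i\}$ or $\{0\}$. The three operations correspond to the convex hull of the union, the Minkowski sum, and dilation. We write $P_\Phi$ and $f_\Phi$ for the output polytope and its support function.

**Traces.** A *trace* starts at the output and keeps one incoming arc at each $\max$ gate it reaches, and all incoming arcs at the other gates it reaches. Evaluating the trace assigns a vector $a_g\in P_g$ to each of its gates. Every vertex of $P_\Phi$ is the output vector of a trace [HS26, Lemma 3.4].

**Lemma 2.1.** *If the output vector of a trace maximizes $c$ over $P_\Phi$, then $a_g$ maximizes $c$ over $P_g$ for every gate $g$ of the trace.*

*Proof.* We always have $c^\top a_g\le f_{P_g}(c)$. Equality at a gate forces equality at its predecessors in the trace. ∎

**Candidates.** In a tropical circuit $\Psi$, replace $\max$ by addition, $+$ by multiplication, the $i$-th variable by $X_i$, and $0$ by $1$. This gives a polynomial $F_\Psi$ with natural coefficients. The *candidates* of $\Psi$ are its exponent vectors, with the coefficients as multiplicities. This is how a $k$-best version of the dynamic program counts them. Their convex hull is $P_\Psi$.

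**Lemma 2.2.** *Let $\Psi$ have size $t$, and let $h:\mathbb Z^d\to G$ be a homomorphism to a finite abelian group. For each $\sigma\in G$, the candidates $x$ with $h(x)=\sigma$, if there are any, are the candidates of a tropical circuit of size at most $2t|G|^2$. In this circuit, $h$ is constant on the candidates of each gate.*

*Proof.* Make one copy of each gate for every value in $G$, omitting copies without candidates. A $\max$ gate combines copies with the same value. The $\sigma$-copy of a $+$ gate takes the maximum, over $\tau\in G$, of the $\tau$-copy of one predecessor plus the $(\sigma-\tau)$-copy of the other. ∎

**Boolean Circuits.** Boolean circuits have fan-in at most two. Their size $C\ge2$ includes the input gates.

## 3 A General Upper Bound Strategy

In this section, we reduce the construction of STCs to a question about midpoints of candidates.

**Verifiers.** A *verifier* over a finite field $\mathbb F$ is a rooted directed acyclic graph. Every node $q$ carries a *claim* $X_q\subseteq\{0,1\}^d$ and has one of three types.

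- At a *choice node*, $X_q$ is the union of the claims of the successors.
- A *coin node* has $|\mathbb F|$ successors. Each $x\in X_q$ lies in all their claims, and each $x\notin X_q$ lies in at most two.
- At a *leaf*, $X_q=\{x:h(x)=\sigma\}$ for a homomorphism $h:\mathbb Z^d\to(\mathbb F,+)$ and some $\sigma\in\mathbb F$.

**Lemma 3.1.** *The set accepted by a Boolean circuit of size $C$ is the root claim of a verifier with $C^{O(\log C)}$ nodes and arcs. Here $|\mathbb F|=O(C\log C)$ is a power of two, and every path contains at most $|\mathbb F|/4$ coin nodes.*

*Proof.* Let $m=\lceil\log_2(C+1)\rceil$, and let $|\mathbb F|$ be the least power of two that is at least $4C(2m+1)$. Index the gates and one extra constant by elements of $\{0,1\}^m$.

For an input $x$, let $y^0$ be the vector holding $x$ at the input gates, $1$ at the constant, and $0$ elsewhere. Obtain $y^\ell$ by evaluating all non-input gates on the values in $y^{\ell-1}$ and keeping the other entries. Then $y^C$ holds the true gate values. Thanks to the constant entry, each entry of $y^\ell$ is a fixed quadratic form over $\mathbb F_2$ in $y^{\ell-1}$.

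Let $Y_\ell$ be the multilinear polynomial over $\mathbb F$ that agrees with $y^\ell$ on $\{0,1\}^m$. For $z=(z_1,z_2,\lambda)\in\mathbb F^m\times\mathbb F^m\times\mathbb F$, set
$$L_{\ell,z}=Y_\ell(z_1)+\lambda Y_\ell(z_2).$$
This is a linear form in $y^\ell$ whose coefficients depend only on $z$. So there is a multilinear polynomial $K_z$, independent of $x$, such that for $\ell\ge1$,
$$L_{\ell,z}=\sum_{a,b\in\{0,1\}^m}K_z(a,b)\,Y_{\ell-1}(a)\,Y_{\ell-1}(b).$$
The summand has degree at most two in each of its $2m$ variables. For $\pi\in\mathbb F^j$, let $H_{\ell,z}(\pi)$ be the sum in which the first $j$ variables are fixed to $\pi$ and the others range over $\{0,1\}$.

The nodes are the following statements about $x$, for $\ell\in[C]$ and all values of the parameters.

1. "$H_{\ell,z}(\pi)=\sigma$", with $j<2m$, is a choice node. Its successors are the statements "$H_{\ell,z}(\pi,Z)=\varphi(Z)$ in $\mathbb F[Z]$" with $\deg\varphi\le2$ and $\varphi(0)+\varphi(1)=\sigma$.
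2. Such a successor is a coin node, leading to "$H_{\ell,z}(\pi,\xi)=\varphi(\xi)$" for all $\xi\in\mathbb F$.
3. "$H_{\ell,z}(a,b)=\sigma$", with $a,b\in\mathbb F^m$, is a choice node. Its successors are the statements "$Y_{\ell-1}(a)=\alpha$ and $Y_{\ell-1}(b)=\beta$" with $K_z(a,b)\alpha\beta=\sigma$.
4. Such a successor is a coin node, leading to "$L_{\ell-1,(a,b,\lambda)}=\alpha+\lambda\beta$" for all $\lambda\in\mathbb F$. For $\ell\ge2$, this is a node of the first kind with $j=0$. For $\ell=1$, it is a leaf, since $y^0$ is affine in $x$.

The condition at choice nodes is immediate. The condition at coin nodes holds because a nonzero polynomial of degree at most two has at most two roots. The root is "$L_{C,(o,o,0)}=1$", where $o$ is the output gate. There are $C|\mathbb F|^{O(m)}$ nodes and arcs, and a path contains at most $C(2m+1)$ coin nodes. ∎

**Lemma 3.2 (Filter Lemma).** *Let $T_1,\dots,T_M\subseteq\{0,1\}^d$ be the candidate sets of tropical circuits of size at most $t$. Let $S\neq\emptyset$ consist of the points in their union that are accepted by a Boolean circuit of size $C$. There is an STC $\Phi$ of size $M(t+1)C^{O(\log C)}$, using only the scalar $1/2$, such that for all $c$,*
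$$f_S(c)\le f_\Phi(c)\le\max\Big\{f_S(c),\ \max_{i}\max_{\substack{u,y\in T_i\\ u\ne y}}c^\top\frac{u+y}{2}\Big\}.$$

*Proof.* We build a circuit for each $T_i$ that meets $S$ and take their maximum. It therefore suffices to treat a single set $T\supseteq S$.

Take the verifier from Lemma 3.1 and delete all nodes whose claims miss $T$. The root survives, surviving coin nodes keep all their successors, and surviving choice nodes keep at least one.

At a leaf, compute $f_q=f_{X_q\cap T}$ using Lemma 2.2. At a choice node take the maximum over the successors, and at a coin node take their average. The root is the output. This circuit has the claimed size. Since $|\mathbb F|$ is a power of two, it needs only the scalar $1/2$. By induction,
$$f_{X_q\cap T}\le f_q\le f_T,$$
which gives the lower bound.

Fix $c$ and a maximizer $u$ of $c$ over $T$. If $u\in S$, then $f_\Phi(c)=f_S(c)$. Otherwise, let $y$ maximize $c$ over $T\setminus\{u\}$. We claim that if $u\notin X_q$ and every path from $q$ has at most $j$ coin nodes, then
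$$f_q(c)\le c^\top y+\frac{2j}{|\mathbb F|}\,c^\top(u-y).$$
This holds at leaves. At a choice node, $u$ lies in the claim of no successor, so the bound follows by induction. At a coin node, $u$ lies in the claims of at most two successors. These have value at most $c^\top u$, and the others satisfy the bound with $j-1$. Averaging proves the claim.

At the root we may take $j=|\mathbb F|/4$, which gives $f_\Phi(c)\le c^\top(u+y)/2$. ∎

## 4 Bounds for Generate and Test

To apply the Filter Lemma, we need classes whose midpoints are never among the best points, whatever the objective.

**Lemma 4.1.** *Let $\Psi,t,d,k$ be as in Theorem 1. For some $M=(td)^{O(\log k\log d)}$, the candidate set of $\Psi$ is a union of at most $M$ classes with the following properties. Each class is the candidate set of a tropical circuit of size at most $M$. For distinct $u,y$ in one class and every $c$, at least $k$ candidates of $\Psi$ have value at least $c^\top(u+y)/2$.*

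*Proof.* **Balancing.** This step follows Hyafil [Hya79]. Say that a monomial with coefficient one has *level $0$*. A sum of at most $w$ products $AB$ of polynomials of level $j-1$ has *level $j$*. Multiplication by $1$ lets us raise levels at will. We claim that, for $w=td^{O(1)}$ and $L=O(\log d)$, some polynomial $F'$ of level $L$ has the same monomials as $F_\Psi$ and no larger coefficients.

Apply Lemma 2.2 to the coordinate sum modulo $d+1$. Each homogeneous component of $F_\Psi$ gets a circuit with $O(td^2)$ gates, all of which compute homogeneous polynomials.

Now let $F$ be multilinear of degree $\Delta\ge2$, computed by such a circuit with $s$ gates, inputs included. Descend from the output through predecessors of largest degree until reaching a gate whose polynomial $A$ has degree in $(\Delta/3,2\Delta/3]$. Replace this gate by a new variable $Z$. By multilinearity, the output takes the form $ZB+R$, so $F=AB+R$.

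The polynomial $R$ is zero or has a circuit with fewer gates. Tracking the coefficients of $Z^0$ and $Z^1$ gives a circuit for $B$ with at most $4s$ gates. All gates remain homogeneous. Repeating the argument on $R$ writes $F$ as a sum of at most $s$ products. Their factors have degree at most $2\Delta/3$ and circuits with at most $4s$ gates.

After $O(\log d)$ rounds of recursion, all factors have degree at most one. In these factors we lower every nonzero coefficient to one, so that they have level one. This proves the claim.

**Coloring.** A term of the expansion of $F'$ arises by choosing a product in the top sum, then a product in each of its two factors, and so on. Record these choices as a labeling $\omega(j,i)\in[w]$ of the nodes of a complete binary tree. Here $0\le j<L$ is the depth and $i\in[2^j]$. Let $v(\omega)$ be the resulting exponent vector. Since the coefficients of $F'$ are at most those of $F_\Psi$, distinct valid labelings count as distinct candidates of $\Psi$.

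Let $r=\lceil\log_2k\rceil+1$, and let $p$ be the least prime greater than $\max\{w,2^L\}$. The *color* of $\omega$ is
$$\Big(\sum_{i=1}^{2^j}\omega(j,i)\,i^e\bmod p\Big)_{0\le j<L,\ 0\le e\le r-2}.$$
A class consists of the vectors $v(\omega)$ for all valid $\omega$ of one color. There are at most $p^{rL}$ classes.

To obtain a circuit for a class, write $F'$ as a formula of size $(2w)^{O(L)}$. Multiply each product by a marker variable recording its tree node and label. The color is then a homomorphic image of the exponent vector. Apply Lemma 2.2 and replace the markers by the tropical input $0$. The resulting size is $(2w)^{O(L)}p^{2rL}$, as required.

**Midpoints.** Let $u=v(\omega)$ and $y=v(\omega')$ be distinct, where $\omega$ and $\omega'$ have the same color. Let $j$ be the least depth at which the labelings differ. Vandermonde matrices are invertible, so they differ at $r$ or more nodes of depth $j$. Partition the nodes of depth $j$ into $r$ groups, each containing such a node.

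For $I\subseteq[r]$, let $\omega_I$ follow $\omega'$ in the subtrees rooted in the groups indexed by $I$, and follow $\omega$ elsewhere. These $2^r$ labelings are distinct. They are valid because $\omega$ and $\omega'$ agree at all smaller depths. Moreover,
$$v(\omega_I)+v(\omega_{[r]\setminus I})=u+y.$$
Hence at least $2^{r-1}\ge k$ of them have value at least $c^\top(u+y)/2$. ∎

*Proof of Theorem 1.* Apply the Filter Lemma to the classes of Lemma 4.1. If $f_\Phi(c)>f_S(c)$, then the midpoint of two distinct members of some class has value greater than $f_S(c)$. So do at least $k$ candidates. ∎

For Theorem 2(b), we use an STC analogue of Schnorr's bound for separated sets [Sch76]. It rests on the rigidity of triangles, which has also been used for depth lower bounds [Val24].

**Lemma 4.2.** *If $P_\Phi$ has $M\ge2$ pairwise adjacent vertices, then $\Phi$ has at least $M/2$ $\max$ gates.*

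*Proof.* Fix a trace for each of these vertices $v$, with gate vectors $a_g(v)$. Suppose $g$ lies in the traces of $v$ and $v'$. The objectives maximized on the whole edge $[v,v']$ span $(v-v')^\perp$. By Lemma 2.1, it follows that
$$a_g(v)-a_g(v')=\lambda_g(v-v')$$
for some scalar $\lambda_g$. Any three vertices are affinely independent, so $\lambda_g$ is the same for all pairs whose traces contain $g$.

Suppose that, in the trace of $v$, every arc entering a $\max$ gate also belongs to another chosen trace. We show by induction that $\lambda_g=0$ for every gate that this trace shares with another one. This is clear for inputs. The predecessors of a shared $+$ or scalar gate are shared with the same trace. At a $\max$ gate, compare with the other trace that uses the same incoming arc.

However, $\lambda_g=1$ at the output. Thus each of the $M$ traces has a private arc entering a $\max$ gate. ∎

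*Proof of Theorem 2.* **(a)** Let $d=n^2$ with $n$ even. Let $S$ consist of all vectors of odd weight and all permutation matrices. For every $c$, a best and a second-best point of the cube can be chosen adjacent. One of them has odd weight, so $S$ is $2$-shallow.

A tropical circuit computing $f_S$ has candidate set exactly $S$, since its candidates are integral and have convex hull $\operatorname{conv}(S)$. By Lemma 2.2, extracting the candidates of even weight increases the size by a factor of at most $8$. The resulting circuit solves the assignment problem, so it has size $2^{\Omega(n)}$ [JS82].

**(b)** Let $r\ge2$, $q=2^r$, and $d=rq$. Index the coordinates by $E\times\mathbb F_q$, where $E\subseteq\mathbb F_q$ has $r$ elements. Call each set $\{e\}\times\mathbb F_q$ a block. Let $S$ consist of all vectors with at least three ones in some block, together with the graphs on $E$ of the polynomials of degree less than $r/2$. Membership is decidable in polynomial time.

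Given $c$, let $u$ be a best point of the cube, and let $J$ contain the $2r+1$ coordinates with smallest $|c_i|$. Three of them share a block. Setting these three coordinates of $u$ to one gives a point of $S$ and loses at most $3\max_{i\in J}|c_i|$. Any strictly better point therefore differs from $u$ in at most two coordinates outside $J$. There are fewer than $2^{2r+1}d^2\le d^4$ such points.

Now let $v,v'$ be two of the graphs. A graph contained in $\operatorname{supp}(v)\cup\operatorname{supp}(v')$ agrees with one of them at $r/2$ or more arguments, and hence equals it. Setting all other coordinates to zero thus defines the face $[v,v']$ of $\operatorname{conv}(S)$. We obtain at least $q^{r/2}=d^{\Omega(\log d)}$ pairwise adjacent vertices, and Lemma 4.2 applies. ∎

## 5 Bounds for Random Directed Spanning Trees

Let $N=n-1$. For $i\in[N]$, *row $i$* consists of the $N$ arcs leaving node $i$, so $d=N^2$. Let $T$ be the set of 0-1 vectors selecting one arc in every row, and let $\mathcal A\subseteq T$ be the set of the $n^{n-2}$ arborescences. By positive homogeneity, we may assume that the costs have mean $N$. Throughout, $n$ is sufficiently large.

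### 5.1 The Upper Bound

The *loss* of $x\in T$ is $w^\top x$ minus the sum of the row minima. Let $\delta$ be the least loss of an arborescence.

**Lemma 5.1.** $\mathbb E\,e^{\delta/2}\le n^{O(1)}$.

*Proof.* We run Edmonds' algorithm [Edm67] in its path-growing form [GGST86]. It maintains a set of finished nodes, initially $\{n\}$, and a sequence $U_1,\dots,U_h$ of disjoint sets of unfinished nodes. An empty sequence is restarted with an unfinished singleton.

A step processes $U=U_h$. It selects the cheapest arc leaving $U$ and subtracts its current cost $y_U$ from all arcs leaving $U$. It then considers the head of the selected arc.

- If the head is finished, all nodes in the sequence become finished and the sequence is emptied.
- If the head lies in $U_i$, then $U_i,\dots,U_h$ are merged.
- Otherwise, the head is appended as a singleton.

The processed sets form a laminar family containing all $N$ singletons, so there are at most $2N$ steps. The optimal cost is $\sum_Uy_U$. Hence $\delta=\sum_{|U|\ge2}y_U$.

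When $U$ is processed, every previously selected arc with tail in $U$ has its head in $U$. By memorylessness, given the past, the arcs leaving $U$ have independent exponential current costs of mean $N$. So $y_U$ is exponential with mean
$$\lambda_U=\frac{N}{|U|(n-|U|)}\le\min\Big\{1,\frac{2}{\min\{|U|,n-|U|\}}\Big\}.$$
The head is uniform outside $U$ and independent of $y_U$. Conditioning on the sequence of heads gives
$$\mathbb E\,e^{\delta/2}=\mathbb E\prod_{|U|\ge2}\frac1{1-\lambda_U/2}\le\mathbb E\exp\Big(\sum_{|U|\ge2}\lambda_U\Big).$$

The sets with $|U|>n/2$ are nested, so they contribute $O(\log n)$ to the sum. A merged set of size at most $n/2$ can only arise in a step in which each possible head has probability at most $2/n$. List the nodes of $U_h,U_{h-1},\dots$ in this order. Hitting the $j$-th listed node creates a set of size at least $j$.

Thus, given the past, the factor that a step contributes through a new merged set of size at most $n/2$ has expectation at most
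$$1+\frac2n\sum_{j=1}^n\big(e^{2/j}-1\big)=1+O\Big(\frac{\log n}{n}\Big).$$
Multiplying over at most $2N$ steps proves the lemma. ∎

*Proof of Theorem 3, upper bound.* By Lemma 5.1, there is $\Delta=O(\log(1/\varepsilon))$ with $\Pr[\delta>\Delta]\le\varepsilon/3$. Let $\Lambda$ be the set of $x\in T$ with loss at most $2\Delta$.

In each row, the other $N-1$ costs exceed the minimum by independent exponentials of mean $N$. For $\beta=\sqrt{N/\Delta}$, we get
$$\mathbb E|\Lambda|\le e^{2\beta\Delta}\,\mathbb E\sum_{x\in T}e^{-\beta\,\mathrm{loss}(x)}=e^{2\beta\Delta}\Big(1+\frac{N-1}{1+\beta N}\Big)^N\le e^{3\sqrt{N\Delta}}.$$
So $|\Lambda|\le K:=3e^{3\sqrt{N\Delta}}/\varepsilon$, except with probability $\varepsilon/3$.

Let $b=\lceil\log_2(3K^2/\varepsilon)\rceil$. A uniformly random linear map $h:\mathbb F_2^d\to\mathbb F_2^b$ is injective on any fixed set of at most $K$ points, except with probability $\varepsilon/3$. By averaging, we can fix $h$ such that, with probability at least $1-\varepsilon$ over $w$, we have $\delta\le\Delta$ and $h$ is injective on $\Lambda$.

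The set $T$ is the candidate set of the circuit $\sum_i\max_jc_{ij}$. By Lemma 2.2, the nonempty fibers of $h$ in $T$ have circuits of size at most $2N^24^b$. Apply the Filter Lemma to these fibers and a polynomial-size Boolean circuit that accepts $\mathcal A$.

For $w$ as above, of any two distinct points in a fiber, at least one has loss greater than $2\Delta$. Losses are nonnegative, so their midpoint has loss greater than $\Delta\ge\delta$. The circuit is therefore correct at $w$. Its size is $2^{3b}n^{O(\log n)}$. Since $\log_2(1/\varepsilon)\le n$, we have $b=O(\sqrt{n\log(1/\varepsilon)})$. ∎

### 5.2 The Lower Bound

Let $\Phi$ be correct with probability at least $1-\varepsilon$. Set
$$\gamma=10^{-4}\ln(1/\varepsilon),\qquad m=\big\lfloor\sqrt{N\gamma/54}\big\rfloor,\qquad\theta=\gamma/m.$$
Then $m=\Theta(\sqrt{n\log(1/\varepsilon)})$ and $\theta\le1/8$.

Let $\mu$ be the law of $w$. All fractions below refer to $\mu$ or its marginals, and we ignore null sets. For an arc $(i,j)$, let $z_{ij}$ be the indicator vector of the *other* arcs in row $i$. The density of $\mu$ on the nonnegative orthant is proportional to $e^{-\|w\|_1/N}$. Consequently, for measurable subsets $W$ of the orthant and $\tau\ge0$,
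$$\mu(W+\tau z_{ij})\ge e^{-\tau}\mu(W).\tag{1}$$

Call $w$ *good* if $\Phi$ is correct at $w$ and at $w+\gamma(z_{ij}+z_{ji})$ for all distinct $i,j\in[N]$. Otherwise call it *bad*. By (1), the bad points have measure at most $n^2e^{2\gamma}\varepsilon\le n^{-7}$.

**Labels.** For $v\in\mathcal A$, let $G_v$ be the set of cost vectors whose row minima lie on $v$. It has measure $N^{-N}$. If $v$ is not a vertex of $P_\Phi$, then almost every point of $G_v$ is bad, because almost surely no vertex of $P_\Phi$ has the same cost as $v$.

If $v$ is a vertex of $P_\Phi$, fix a trace with output $v$. All its gate vectors are nonnegative and supported in $\operatorname{supp}(v)$. Let $g$ be its first gate, in a topological order, whose vector $a$ has more than $N/3$ nonzero entries. Then $g$ is a $+$ gate, and $a$ has at most $2N/3$ nonzero entries. We call $L=(g,a)$ the *label* of $v$.

Let $G_L$ be the union of the sets $G_v$ with label $L$. These unions are disjoint. Since $n^{n-2}/N^N\ge2/n$, we have
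$$\sum_L\mu(G_L)\ge\frac2n-n^{-7}\ge\frac1n.\tag{2}$$

For a label $L=(g,a)$, let $I$ be the set of rows meeting $\operatorname{supp}(a)$, and let $J=[N]\setminus I$. Then $|I||J|\ge2N^2/9$. Write $w=(x,y)$ and $\mu=\mu_I\otimes\mu_J$ accordingly. All arborescences with label $L$ agree on the rows in $I$, so $G_L$ is a product $X_L\times Y_L$.

Consider the convex cone
$$K_L=\{w: a\text{ minimizes }w\text{ over }P_g\}.$$
It has the following three properties.

- **(K1)** If an arborescence with label $L$ minimizes $w$ over $P_\Phi$, then $w\in K_L$, by Lemma 2.1. In particular, $K_L$ contains the good points of $G_L$.
- **(K2)** $K_L$ is closed under increasing costs in the rows of $J$, because $P_g$ is nonnegative and $a$ vanishes on these rows.
- **(K3)** $\sum_L\mu(K_L)\le\operatorname{size}(\Phi)$, because cones with the same gate and different vectors meet within a hyperplane.

We will show that these cones are much larger than the sets $G_L$.

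**Marked Arcs.** Fix $L$. An arc $(j,i)\in J\times I$ is *frequent* if it is the minimum of row $j$ on at least an $n^{-3}$ fraction of $Y_L$. Otherwise it is *rare*.

If at least half of the arcs in $J\times I$ are rare, then $L$ has *type 1*, and we mark the rare arcs. Otherwise $L$ has *type 2*, and we mark the reverse $(i,j)$ of every frequent arc $(j,i)$. In both cases, at least $N^2/9$ arcs are marked.

A row is *close* if its second-cheapest arc is marked and costs less than $\theta$ more than its cheapest arc. A point of $G_L$ is *flexible* if no row minimum lies on a marked arc and at least $m$ rows are close.

**Lemma 5.2.** *All but a fraction $1/n+2/m$ of $G_L$ is flexible.*

*Proof.* For type 1, some row minimum is marked on a fraction of at most $N^2n^{-3}\le1/n$. For type 2, this never happens. Indeed, a frequent arc $(j,i)$ belongs to an arborescence with label $L$. That arborescence avoids $(i,j)$, and all arborescences with label $L$ agree on row $i$.

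Condition on the positions of the row minima, none of them marked. The rows are independent. In each row, the second-cheapest arc is uniform among the other $N-1$ arcs. Independently of its position, its gap is exponential with rate $(N-1)/N$, and is below $\theta$ with probability at least $\theta/3$. The expected number of close rows is therefore at least $N\theta/27\ge2m$. By Chebyshev's inequality, there are fewer than $m$ with probability at most $2/m$. ∎

For flexible $w$, let $(i_1,j_1),\dots,(i_m,j_m)$ be the second-cheapest arcs of its first $m$ close rows. For $R\subseteq[m]$, define
$$w^R=w+\theta\sum_{l\in R}z_{i_lj_l}.$$

**Lemma 5.3.** *Let $W\subseteq G_L$ be a measurable set of flexible points. The $2^m$ sets $W^R=\{w^R:w\in W\}$ are disjoint, and $\mu(W^R)\ge e^{-\gamma}\mu(W)$.*

*Proof.* The marked arcs that are row minima of $w^R$ are exactly the arcs $(i_l,j_l)$ with $l\in R$. Hence $w^R$ determines the vector that was added, and with it $w$ and $R$. For fixed $R$, the injective map $w\mapsto w^R$ is a translation on each of finitely many pieces. Apply (1) and $\theta m=\gamma$. ∎

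For type 2, flexibility and the map $w\mapsto w^R$ involve only the part $x$. We then write $x^R$, and Lemma 5.3 holds equally for subsets of $X_L$ under $\mu_I$.

**Lemma 5.4.** *Let $b_L$ be the measure of the bad points in $G_L$. Then*
$$\mu(K_L)\ge\frac{2^me^{-2\gamma}}{2n^3}\Big(\frac34\mu(G_L)-2n^3b_L\Big).$$

*Proof.* By Lemma 5.2, at least three quarters of $G_L$ is flexible.

**Type 1.** Let $W$ be the set of good flexible points of $G_L$. By (K1), $W\subseteq K_L$. The marked arcs lie in the rows of $J$, so (K2) gives $W^R\subseteq K_L$ for all $R$. Lemma 5.3 yields
$$\mu(K_L)\ge2^me^{-\gamma}\mu(W),$$
which suffices because $\mu(W)\ge\frac34\mu(G_L)-b_L$.

**Type 2.** Define
$$\psi(x)=\mu_J\{y:(x,y)\in K_L\},\qquad\psi_0=\frac{e^{-\gamma}}{2n^3}\,\mu_J(Y_L).$$
Prékopa's theorem [Pre73] states that integrating a log-concave function over some of its variables gives a log-concave function. Since $K_L$ is convex and the exponential density is log-concave, $\psi$ is log-concave.

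Let $X'$ be the set of flexible $x\in X_L$ for which $(x,y)$ is bad on at most a fraction $1/(2n^3)$ of $Y_L$. By Markov's inequality,
$$\mu(X'\times Y_L)\ge\tfrac34\mu(G_L)-2n^3b_L.$$
Fix $x\in X'$. By (K1), $\psi(x)\ge\psi_0$.

Next let $(i,j)$ be marked, so that $(j,i)$ is frequent. For at least a fraction $1/(2n^3)$ of the $y\in Y_L$, the point $(x,y)$ is good and the arborescence $v$ of its row minima contains $(j,i)$. Add $\gamma(z_{ij}+z_{ji})$ to such a point. The cost of $v$ rises by exactly $\gamma$. The cost of every arborescence rises by at least $\gamma$, since none contains both $(i,j)$ and $(j,i)$.

So $v$ remains an optimal arborescence. As $(x,y)$ is good, $v$ also minimizes the new costs over $P_\Phi$. By (K1),
$$(x+\gamma z_{ij},\,y+\gamma z_{ji})\in K_L.$$
Applying (1) to the rows of $J$ gives $\psi(x+\gamma z_{ij})\ge\psi_0$.

Finally, $x^R$ is the average of $m$ points, each equal to $x$ or to $x+\gamma z_{ij}$ for a marked arc $(i,j)$. Log-concavity gives $\psi(x^R)\ge\psi_0$. Integrating $\psi$ over the disjoint sets $(X')^R$ and using Lemma 5.3, we obtain
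$$\mu(K_L)\ge2^me^{-\gamma}\mu_I(X')\,\psi_0=\frac{2^me^{-2\gamma}}{2n^3}\,\mu(X'\times Y_L).\qquad∎$$

*Proof of Theorem 3, lower bound.* Sum Lemma 5.4 over all labels. By (K3), (2), and $\sum_Lb_L\le n^{-7}$,
$$\operatorname{size}(\Phi)\ge\frac{2^me^{-2\gamma}}{2n^3}\Big(\frac3{4n}-\frac2{n^4}\Big).$$
Since $2\gamma\le m/4$ and $\log n=o(m)$, this is $2^{\Omega(m)}=2^{\Omega(\sqrt{n\log(1/\varepsilon)})}$. ∎
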